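# The Minimum Distortion of Superstring-Based Sequence Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern matching adversary cannot single out a user if the other users' traces also contain the pattern it searches for. Guan et al. proposed to arrange this by writing superstrings into the traces, and posed the problem of doing so with minimum distortion. We determine this minimum for long contiguous patterns. For every stationary ergodic source on $r$ letters and traces of length proportional to $r^l$, we find the asymptotic fraction of symbols that must be changed so that a trace contains all, or a prescribed fraction of, the patterns of length $l$. The answer is given by an output-constrained distortion-rate function, and it can be approached in nearly linear time. In particular, the de Bruijn sequences form an asymptotically optimal lossy source code for uniform data. A random binary string of length $2^l+l-1$ is at relative distance $0.1100\ldots+o(1)$ from the nearest de Bruijn sequence, whereas every causal mechanism must change at least a quarter of its bits, asymptotically.

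## I. Introduction

Anonymized traces of locations, packets or device activity can be re-identified by searching them for a pattern known to belong to one user. Guan, Takbiri, Goeckel, Houmansadr and Pishro-Nik [1] proposed a defense that needs no model of the data: alter every trace so that it contains many patterns. Their data-independent mechanisms insert symbols of a de Bruijn sequence and come with lower bounds on privacy. For traces that are available in full before release, they proposed three data-dependent heuristics and evaluated them experimentally.

This leaves a basic question: *how many symbols must be changed to make a trace contain every pattern?* Counting gives a lower bound, since few superstrings cannot approximate many traces. It is not clear that this bound is attainable. Superstrings obey a global constraint, and changing one symbol can destroy $l$ patterns at once. We show that they nevertheless approximate data as well as any code with the same size and letter statistics.

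Write $D_\mu(R)$ for the distortion-rate function of the source $\mu$ when the reproduction must be uniform (Section III). Our contributions are as follows.

- We construct large families of superstrings by routing many strings simultaneously through the de Bruijn graph. We prove that a random member remains unpredictable to an observer whose channel carries less than the rate of the family (Theorem 1, Section IV).
- For $0<\epsilon\le1$ and $\beta>\epsilon$, we prove that the number of strings of length $\beta r^l$ with at least $\epsilon r^l$ patterns is $\exp\{(F(\beta)+o(1))r^l\}$ for a concave function $F$ (Theorem 2, Section V).
- For every stationary ergodic source and traces of length $\alpha r^l$, $\alpha>\epsilon$, we prove that the minimum distortion needed to contain $\epsilon r^l$ patterns tends to
$$\min_{\epsilon\le\beta\le\alpha}\ \frac{\beta}{\alpha}\,D_\mu\!\left(\frac{F(\beta)}{\beta}\right)$$
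(Theorem 3, Section V).
- At the shortest possible length, where the output must be exactly a de Bruijn sequence, we prove that the limit is $D_\mu(\frac1r\log r!)$ (Theorem 4, Section V).

Sections VI and VII give the running time and numerical values, and Section VIII concludes.

## II. Related Work

Obfuscation against statistical matching is studied in [2]. The pattern matching framework is that of [1], which proves no converse. We use its offline setting, and we let the mechanism choose which symbols to change.

There are $(r!)^{r^{l-1}}$ superstrings of length $r^l+l-1$ [3]. Marcovich, Etzion and Yaakobi [4] give upper and lower bounds on the rate of longer superstrings, which they define as a limit superior. Strings without repeated patterns are counted in [5]. These works do not consider distance to a given string. De Bruijn covering codes [6], [7] address a different problem: there the windows of a single string must approximate all words of length $l$. We know of no earlier determination of the distance from a random string to the de Bruijn sequences.

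The output-constrained distortion-rate function is developed by Saldi, Linder and Yüksel [8], who attain it with random codebooks. Random trellis codes [9] and polar codes [10] are known to attain Shannon's bound. In those results the code is designed for the purpose, whereas ours is prescribed.

Our construction uses several known ideas. The templates of Lemma 2 are an approximate form of universal partial cycles [11], which Fillmore et al. [12] lift to de Bruijn cycles. The nontrivial examples in [12] have one wildcard per window, and we need almost all positions to be wildcards. We also use a perfect necklace [13], the parent rule associated with the Grandmama sequence [14], a variant of Lempel's homomorphism [15], and Beneš routing [16]. Lemma 5 adapts the influence method used for Reed–Muller codes [17], [18]. Conditioning on a nearly maximal set of cheaply described coordinates, as in Theorem 1, is familiar from communication complexity [19].

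## III. System Model, Definitions, and Metrics

Fix the alphabet $\mathcal R=\mathbb Z_r$, $r\ge2$. A user's trace $\mathbf X=(X(1),\dots,X(m))$ comes from a stationary ergodic source $\mu$, and the mechanism releases $\mathbf Z\in\mathcal R^m$. A *pattern* is a word of length $l$, and a string *contains* it if it occurs contiguously. The distortion $d(x,z)$ is the fraction of positions where $x$ and $z$ differ.

**Definition 1.** For $0<\epsilon\le1$, let $\mathcal S_l(m,\epsilon)$ be the set of strings of length $m$ that contain at least $\epsilon r^l$ distinct patterns. Put
$$\Delta_l(m,\epsilon)=\mathbb E\min_{z\in\mathcal S_l(m,\epsilon)}d(\mathbf X,z).$$

The members of $\mathcal S_l(m,1)$ are the superstrings. Releasing superstrings gives $1$-privacy in the sense of [1], for every pattern of length at most $l$ and every permitted gap $h\ge1$ between pattern elements. Conversely, $1$-privacy against all contiguous patterns requires superstrings. For $\epsilon<1$, Definition 1 measures the number of distinct patterns, which is the objective of the data-dependent mechanisms in [1]. It gives $\epsilon$-privacy on average over patterns. The nearest-point mechanism attains $\Delta_l$ without knowing $\mu$.

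Logarithms are natural, $\mathsf U$ denotes a uniform law, and $\mathrm{KL}$ is relative entropy. Let $\mu_b$ be the law of $b$ consecutive data symbols, $H_b$ its entropy, and $\bar H$ the entropy rate. Then $\zeta_b=H_b/b-\bar H\to0$. By the chain rule, any $j$ data symbols have joint entropy at least $j\bar H$, even given finitely many symbols preceding all of them.

We use *Marton's inequality* [20]: if $Q$ is a product law on $N$ finite coordinates, then any law $P$ has a coupling with $Q$ in which the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(P\|Q)/(2N)}$.

**Definition 2.** For $R\ge0$, let
$$D_b(R)=\min\{\mathbb E\,d(\tilde X,\tilde Z):\ \tilde X\sim\mu_b,\ \tilde Z\sim\mathsf U\text{ on }\mathcal R^b,\ I(\tilde X;\tilde Z)\le bR\},$$
and let $D_\mu(R)=\lim_bD_b(R)$.

Each $D_b$ is convex and nonincreasing, and $D_b(0)=1-1/r$. Marton's inequality gives $D_b(R)\ge1-1/r-\sqrt{R/2}$. Hence
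$$0\le D_b(R)-D_b(R+\eta)\le\sqrt{\eta/2}.\tag{1}$$
For an i.i.d. source, $D_\mu=D_1$ by the usual single-letter argument.

**Lemma 1.** Fix $R\ge0$, $a\ge1$ and $\eta>0$. For all large $b$ the following holds. Consider a data block of length $b$ and any finite, possibly empty, stretch of data immediately before it. For each value $x$ of this past, the conditional law $\nu_x$ of the block has a coupling with $\mathsf U$ whose mutual information is at most $b(R+\eta)$. Averaged over $x$, these couplings have distortion at most $D_a(R)+\sqrt{\zeta_a/2}+\eta$.

Consequently, $D_b$ converges uniformly.

*Proof.* Let $V_0$ be a channel attaining $D_a(R)$, and put $\iota(y)=\mathrm{KL}(V_0(\cdot|y)\|\mathsf U)$. Its mean under $\mu_a$ is at most $aR$. Define a channel $V$ on $\mathcal R^b$ as follows. Choose a uniform offset modulo $a$, apply $V_0$ independently to the complete $a$-blocks at that offset, and fill the other positions uniformly. Its mean distortion is at most $D_a(R)+2a/b$.

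For an offset with $j$ complete blocks, the conditional law of those blocks has mean divergence at most $jH_a-ja\bar H\le b\zeta_a$ from $\mu_a^{\otimes j}$. Data processing and convexity give $\mathbb E\,\mathrm{KL}(\nu_xV\|\mathsf U)\le b\zeta_a$. By Marton's inequality, we can postprocess the output to be exactly uniform for each $x$, at mean distortion $\sqrt{\zeta_a/2}$.

The resulting mutual information is at most $\mathbb E[\Sigma\mid x]$, where $a\Sigma$ is the sum of $\iota$ over all $a$-windows of the block. The ergodic theorem gives $\mathbb E(\Sigma/b-R)^+\to0$. Thus the pasts with $\mathbb E[\Sigma\mid x]>b(R+\eta)$ have vanishing probability, uniformly in the length of the past. For them, use the independent coupling.

Taking the past empty and using (1) gives $\limsup_bD_b(R)\le\liminf_aD_a(R)$. Convergence is uniform by (1), since each $D_b$ is constant for $R\ge\log r$. ∎

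## IV. Superstrings from Simultaneous Routing

### A. Constructions

The de Bruijn graph of order $l$ has the words of length $l-1$ as vertices and the patterns as edges. A *partial word* may contain wildcards. A word *fits* it if they agree outside the wildcards. Unless another length is stated, a window has length $l$.

**Lemma 2.** For large $l$ there are $g=l-o(l)$, $K\in[l^2,rl^2]$, and a family $\mathcal T$ of cyclic partial words, called *templates*, with $|\mathcal T|\to\infty$ and the following properties.

(a) Each template has $K$ periods of length $l$. Its wildcards occupy the same $g$ positions of each period, never the first position.

(b) No pattern fits two different windows, whether of one template or of two.

(c) The set $E_0$ of patterns fitting no window has size $o(r^l)$ and forms a closed trail.

*Proof.* Put $\lambda=\lfloor\frac14\log_rl\rfloor$ and $a=\lfloor\sqrt\lambda\rfloor$. Write a pattern as $pw$ with $|p|=8\lambda$, and regard its positions as cyclic. Cut $w$ into blocks of length $\lambda$ and a remainder.

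Read the first $a$ symbols of each block, and call the block *suspect* if they are all zero. Then read all symbols of $w$ within distance $24\lambda$ of $p$ or of a suspect block. For uniform $w$, Hoeffding's inequality bounds the number of suspect blocks by $(r^{-a}+1/\lambda)l/\lambda$, except with probability $e^{-\Omega(l/\lambda^3)}$. So there is $q$ with $\sqrt l\le q=o(l)$ such that at most $q$ symbols are read, except with probability $o(1/l)$. If fewer are read, continue from the left until $q$ have been read. This decision tree partitions the words $w$ into subcubes, its *leaves*.

Every cyclic run $0^{2\lambda}$ in $pw$ meets $p$ or contains a suspect block. Hence $p$ and the leaf determine the positions and contents of all cyclic windows of length $24\lambda$ that begin with $0^{2\lambda}$. Call a leaf *good* if exactly $q$ symbols were read, $w$ contains $0^{2\lambda}$, and for no $p$ do two such windows coincide.

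The run is absent with probability at most $(1-l^{-1/2})^{\lfloor|w|/2\lambda\rfloor}$. Two given windows of a uniform cyclic word coincide with probability $r^{-24\lambda}$, because the required equalities form a forest when $24\lambda\le l/2$. A union bound over $p$ and the two positions gives $r^{8\lambda}l^2r^{-24\lambda}=O(l^{-2})$. Thus bad leaves have total probability $o(1/l)$.

For fixed $p$ and a good leaf, the lexicographically least rotation of $pw$ starts at a unique position, the same throughout the leaf. Keep the partial word formed by $p$ and the leaf if this is the first position and $p\ne0^{8\lambda}$. All rotations of all words fitting the kept partial words are distinct. Let $E_0$ consist of the other patterns. These are the patterns whose least rotation $pw$ has $p=0^{8\lambda}$ or has $w$ in a bad leaf. So $|E_0|=o(r^l)$.

The set $E_0$ is closed under rotation, so it is a union of cycles. Take a nonzero least rotation in $E_0$ and change its first nonzero symbol to zero. The result is $0^l$ or has its unique longest zero run at the start, so it is again a least rotation. It lies in $E_0$, since either $p$ was already zero or $w$ is unchanged. The two cycles share a vertex. By induction $E_0$ is connected, and hence is a closed trail.

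Finally, put $\kappa=\lceil2\log_rl\rceil$ and $K=r^\kappa$. In each kept partial word $c$, select $\kappa$ wildcards. Let $c^{(j)}$ have the digits of $j\in\mathbb Z_K$ in these places, least significant first. The template is $c^{(0)}c^{(1)}\cdots c^{(K-1)}$. A window starting at a given offset in $c^{(j)}$ shows the high digits of $j$ and the remaining low digits of $j+1$, and these determine $j$. So each rotation of each word fitting $c$ fits exactly one window. Take $g=l-8\lambda-q-\kappa$. ∎

We fill the wildcards using a finite structure of fixed order $k$.

**Tiles.** Let $c$ have length $k-j$, where $1\le j\le k$. The *tile* with core $c$ and depth $j$ has the vertices $xcy$ with $|x|+|y|=j-1$. For $1\le i\le j$, its *layer* $i$ consists of the edges $xcy$ with $|x|=j-i$ and $|y|=i$. A walk arrives on an *entry* $xc$ with $|x|=j$, crosses the tile by appending a word $y\in\mathcal R^j$, and ends on the *exit* $cy$.

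A *tiling* is a set of tiles in which each vertex has exactly one representation $xcy$. Each edge then lies in exactly one layer. The entries are exactly the edges in no nonfinal layer, so they are also the exits. Call them *gates*. The loop $0^k$ is a gate, as otherwise its vertex would have two representations.

There are tilings with $o(r^k)$ gates. Apply Lemma 2 at order $k$. For each maximal run of $j$ wildcards in a template and each filling $c$ of the preceding $k-j$ positions, take the tile with core $c$. By (b), no vertex is represented twice. Make every other vertex a tile of depth one. A gate then lies in $E_0$, or fits a window ending in a letter or in the last wildcard of a run. Such windows form an $o(1)$ fraction of all windows.

**Definition 3.** A *network* consists of a tiling, an integer load $n(e)\ge0$ on each gate, and a nonempty set $\mathcal P_T$ of *routings* for each tile $T$. The tile has $n(e)$ *slots* at each entry $e$, and $n_T$ slots in all. A routing assigns a crossing word to each slot. We require:

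- **(N1)** Each routing of $T$ ends exactly $n(e)$ times on each exit $e$. The number $c_{T,i}$ of distinct edges it uses in layer $i$ is the same for all routings.
- **(N2)** The Markov chain on gates of positive load that follows a uniform slot of the current gate under a uniform routing is irreducible.
- **(N3)** Either $n(0^k)=1$, or some routing gives different words to two slots of $0^k$.

Writing $j_T$ for the depth, the network's *size*, *coverage* and *rate* are
$$m_0=\sum_Tj_Tn_T,\qquad r^{-k}\sum_{T,i}c_{T,i},\qquad\rho=\frac1{m_0}\sum_T\log|\mathcal P_T|.$$

The *de Bruijn network* has $k=1$, one tile, load one on each of its $r$ gates, and all $r!$ permutations as routings. Its size is $r$, its coverage is $1$, and its rate is $\frac1r\log r!$.

**Lemma 3.** Fix $\beta>\epsilon$. For large $k$ there is a network of order $k$ with coverage at least $\epsilon$, size $(\beta+o(1))r^k$, and
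$$m_0\rho\ge\log|\mathcal S_k(\lfloor\beta r^k\rfloor,\epsilon)|-o(r^k).$$

*Proof.* Use a tiling with $o(r^k)$ gates. For $z\in\mathcal S_k(\lfloor\beta r^k\rfloor,\epsilon)$, view the cyclic word $0^{k+1}1z$ as a closed walk starting at the gate $0^k$. Number its crossings from each gate in time order. This defines loads and one routing for each tile, from which $z$ can be recovered.

Classify the strings $z$ by their loads and their numbers $c_{T,i}$. There are no more layers than gates, so these are $o(r^k)$ nonnegative integers with sum $O(r^k)$. Hence there are $e^{o(r^k)}$ classes. Take a largest class, and let $\mathcal P_T$ consist of the routings that occur in it. Then $\prod_T|\mathcal P_T|$ is at least the size of the class. Any one of its closed walks proves (N2), and the prefix $0^{k+1}1$ proves (N3). ∎

**Runs.** Fix a network and $s\ge1$, and put $g=k+s$. We grow $N=m_0r^s$ strings, called *rows*, by one symbol per step. At step $t$ the rows share a table $\psi_t:\mathcal R^{s-1}\to\mathcal R$. A row with *control symbol* $u_t$ appends
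$$z_t=u_t+z_{t-s}+\psi_t(z_{t-s+1},\dots,z_{t-1}).\tag{2}$$
Its *register* $w$ consists of its last $s$ symbols, and its *edge* $e$ of its last $k$ control symbols. Given the tables, (2) can be solved for $z_{t-s}$. So the last $g$ symbols correspond bijectively to $(e,w)$, and a fixed control word acts bijectively on registers.

A *batch* of tile $T$ is a set of $n_T$ rows that start with a common register, $n(e)$ of them on each entry $e$. It chooses a matching of its rows to the slots of their entries, and a routing. The assigned words are the rows' next $j_T$ control symbols.

A state is *valid* if the rows are partitioned into batches, one for each tile $T$, each starting register, and each number $i\in\{1,\dots,j_T\}$ of completed steps. Valid states exist: set the earlier tables to zero and choose the routings arbitrarily.

In a valid state, all rows with a given pair $(e,w)$ belong to one batch. Indeed, $e$ determines $T$ and $i$, and then $w$ determines the starting register. By (N1), exactly $n(e)$ rows have the pair $(e,w)$ when $e$ is a gate. These rows regroup into new batches, so validity is preserved. A *run* is any resulting sequence of choices of tables, matchings and routings.

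The number of occupied pairs is always $r^s\sum c_{T,i}$. Thus, if the coverage is at least $\epsilon$, the last $g$ symbols of the rows always take at least $\epsilon r^g$ distinct values.

**Assembly.** Take $g$ from Lemma 2. For each template, unroll $N$ copies to length $Kl+l-1$, and fill their wildcards with the rows of a run. The first $g$ symbols are those of a fixed valid state. Concatenate all these strings and a string spelling $E_0$. Each window contributes at least $\epsilon r^g$ patterns, and $|\mathcal T|Klr^g=r^l-|E_0|$. So, whatever runs are used, the result contains at least $\epsilon r^l$ patterns and has length
$$(m_0/r^k+o(1))\,r^l.\tag{3}$$

### B. Analysis

Start from a fixed valid state, and make all choices uniformly and independently. Divide the run into $J$ *rounds* of $b$ steps, with $bJ\le s$. Put $\mathcal A=\mathcal R^b$ and $L=\log|\mathcal A|$. Let $Z_{i,t}\in\mathcal A$ be the output of row $i$ in round $t$. Sets and intervals in subscripts denote subarrays, and $Z_t$ is the whole round.

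Two rows are in the same *class at time $t$* if their initial registers agree in the last $s-bt$ symbols. They are in the same *group in round $t$* if, in addition, their outputs before round $t$ agree. Distinct members of a group are *partners*.

**Lemma 4.** Fix a network and $\rho'<\rho$. For all large $b$, the following hold uniformly in $s$ and the initial state.

(a) Groups have size at most $M=m_0r^{k+b}$. Given the run before round $t$, different groups have independent outputs in round $t$, and each $Z_{i,t}$ is uniform.

(b) The outputs through round $t$ of different classes at time $t$ are independent.

(c) For $\tau>t$, the probability that a given row has a partner in round $\tau$ from its own class at time $t$ is at most $\theta(\tau-t)$, where $\theta(j)\to0$.

(d) Given the run before round $t$, the entropy of $Z_{S,t}$ is at least $b\rho'|S|$ for every set $S$ of rows.

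*Proof.* A group consists of the rows whose registers, at the start of the round, share their last $s-b$ symbols. At most $m_0$ rows share a pair $(e,w)$, which gives the size bound. During the round, these $s-b$ symbols are part of every table argument and every starting register used by the group. Different groups therefore use disjoint random choices. Each new symbol includes a fresh uniform table entry. This proves (a), and the same argument over $t$ rounds proves (b).

A partner as in (c) has the same register as the given row after round $t$, so there are at most $M$ candidates. It must then produce the same symbols, and hence the same control symbols, until round $\tau$. After $k$ steps the two rows have the same edge. By (N2), the number of visits of the given row to $0^k$ tends to infinity in probability, uniformly in the state. If $n(0^k)=1$, the two rows cannot be there together. Otherwise, by (N3), they separate at each visit with probability bounded below. This proves (c).

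For (d), order the slots of each tile. Give a slot the *reward* equal to the entropy of its word given the words of the earlier slots, under a uniform routing. The rewards of $T$ sum to $\log|\mathcal P_T|$. The words of any set of slots have entropy at least the sum of their rewards.

Given the tables, $Z_{S,t}$ determines the words of all crossings begun by rows of $S$ in the first $b-k$ steps of the round. Apply the chain rule over these steps, conditioning at each step on all earlier choices and the current matchings. The entropy is at least the expected total reward collected by $S$ in these crossings.

A single row follows the chain in (N2). By (N1), its stationary law is proportional to $n(e)$, so in the long run it uses all slots equally often. Its reward per step therefore tends to $\sum_T\log|\mathcal P_T|/\sum_Tj_Tn_T=\rho$, from every starting point. ∎

The next lemma says that dependence within small groups is invisible if partners cannot be identified.

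**Lemma 5.** Given $M$, $\mathcal A$ and $\eta>0$, there is $\delta\in(0,\eta]$ with the following property. Let $G$ be a finite random variable, and let $S\subseteq\{1,\dots,N\}$ be a function of $G$. Let $\Pi$ be a random partition into groups of size at most $M$, and let $Z\in\mathcal A^N$. Suppose that:

- each $Z_i$ is uniform given $G$, $\Pi$ and the symbols outside its group $\Pi(i)$;
- for every family of guesses $\hat\jmath(i)$ computed from $(G,Z)$, the expected number of $i\notin S$ for which $\hat\jmath(i)$ is a partner of $i$ is at most $\delta N$.

Then $H(Z_{S^c}\mid G,Z_S)\ge L\,\mathbb E|S^c|-\eta N$.

*Proof.* Fix $\kappa\in(0,1/3)$. For a deterministic set $V$, let $\phi_i^V\in\mathbb R^{\mathcal A}$ be the conditional law of $Z_i$ given $(G,Z_{V\setminus i})$. Now let $V$ contain each index independently with probability $p$, independently of everything else. The function $f(p)=N^{-1}\sum_i\mathbb E\|\phi_i^V\|_2^2$ takes values in $[0,1]$. By orthogonality of martingale increments,
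$$f'(p)=\frac1N\sum_{i,j}\mathbb E\|\phi_i^{V\cup j}-\phi_i^{V\setminus j}\|_2^2.$$
Choose $p\in[1-2\kappa,1-\kappa]$ with $f'(p)\le1/\kappa$.

Let $\mathcal L_i^V$ be the list of $j$ for which the last norm exceeds $\kappa$. It is computed from $(G,Z,V)$, it excludes $i$, and $\sum_i\mathbb E|\mathcal L_i^V|\le\kappa^{-3}N$. Guess a uniform element of the list. Treating lists longer than $\delta^{-1/2}$ by Markov's inequality, we obtain
$$\sum_i\Pr\{i\notin S,\ \mathcal L_i^V\cap\Pi(i)\ne\emptyset\}\le2\kappa^{-3}\delta^{1/2}N.$$

Call $i$ *unstable* if $\|\phi_i^V-\phi_i^{V\setminus\Pi(i)}\|_2>M\kappa$. In that case, adding the elements of $V\cap\Pi(i)$ one at a time gives a set $V'$, equal to $V$ outside $\Pi(i)$, whose list contains a partner of $i$. Resampling $V$ on $\Pi(i)$ preserves its joint law with $(G,\Pi,Z)$ and produces $V'$ with probability at least $\kappa^M$. So the expected number of unstable $i\notin S$ is at most $2\kappa^{-M-3}\delta^{1/2}N$. Choose $\delta$ to make this at most $\kappa N$.

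By the first hypothesis, $\phi_i^{V\setminus\Pi(i)}(Z_i)$ has conditional mean $1/|\mathcal A|$ given $G$. Hence
$$\sum_i\mathbb E\big[\mathbf 1_{i\notin S}\big(\phi_i^V(Z_i)-1/|\mathcal A|\big)\big]\le(M+1)\kappa N.$$
Using $\log x\le x-1$, we get
$$\Sigma:=\sum_i\mathbb E[-\mathbf 1_{i\notin S}\log\phi_i^V(Z_i)]\ge L\,\mathbb E|S^c|-|\mathcal A|(M+1)\kappa N.$$
The chain rule gives $H(Z_{V\setminus S}\mid G,V,Z_{V\cap S})\ge p\Sigma$. Also conditioning on $Z_{S\setminus V}$ costs at most $(1-p)L\,\mathbb E|S|$. The total loss from $L\,\mathbb E|S^c|$ is at most $(2L+|\mathcal A|(M+1))\kappa N$. Take $\kappa$ small. ∎

**Definition 4.** A *$C$-observer* produces records $O_1,O_2,\dots$. In round $t$ it uses $O_{<t}$ to choose, for each row, a channel $W_{i,t}$ from $\mathcal A$ to $\mathcal A$ whose mutual information under uniform input is at most $C$. It receives $Y_{i,t}\sim W_{i,t}(\cdot|Z_{i,t})$ with independent noise. It records $O_t=(Y_t,X_t)$, where $X_t\in\mathcal A^N$ is drawn from a law depending only on $(O_{<t},Y_t)$.

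**Theorem 1.** Fix a network, $\rho'$ and $b$ as in Lemma 4, and let $0\le C<b\rho'$. There is a function $\omega(J)\to0$ such that, for every $s\ge bJ$, initial state and $C$-observer,
$$\frac1{NJ}\sum_{t=1}^J\big[NL-H(Z_t\mid O_{<t})\big]\le\omega(J).$$

*Proof.* The likelihood of $O_{\le t}$ given $Z_{\le t}$ factors over rows. So Lemma 4(b) remains true conditionally on $O_{\le t}$.

For a random set $S$ of rows, define
$$\operatorname{cost}_t(S)=\frac1NH(S,Z_{S,\le t}\mid O_{\le t}).$$
Cost is subadditive under unions. Let $\gamma_t(B)$ be the maximum of $\mathbb E|S|/N$ over all random sets of cost at most $B$, with arbitrary dependence on the run and the records. We will show that $\gamma_t(B)\to0$.

*Step 1: a nearly maximal cheap set.* Fix $\eta>0$ and $B'\ge0$, and take $\delta$ from Lemma 5. Choose an integer $\Lambda$ so large that $B'\le\eta\Lambda$ and at most $\eta\Lambda/L$ values of $j$ have $\theta(j)>\delta/2$. Put
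$$B_0=0,\qquad B_{j+1}=2B_j+B'+2\Lambda L+2,\qquad B^*=B_{\lceil8/\delta\rceil}.$$
Fix $t$ with $b(t+\Lambda)\le s$. For some $j<\lceil8/\delta\rceil$, we have $\gamma_t(B_{j+1})\le\gamma_t(B_j)+\delta/8$. Let $S$ attain $\gamma_t(B_j)$. Only its joint law with $(Z_{\le t},O_{\le t})$ matters, so we generate it from these variables with fresh randomness. Every random set $S'$ then satisfies
$$\operatorname{cost}_t(S\cup S')\le B_{j+1}\quad\Longrightarrow\quad\mathbb E|S'\setminus S|\le\delta N/8.\tag{4}$$
Write $G=(O_{\le t},S,Z_{S,\le t})$. For $t<\tau\le t+\Lambda$, put $G_\tau=(G,Z_{(t,\tau)})$ and
$$\xi_\tau=L\,\mathbb E|S^c|-H(Z_{S^c,\tau}\mid G_\tau,Z_{S,\tau}).$$

*Step 2: rows outside $S$ look uniform.* Let $\hat\jmath$ be a family of guesses computed from $(G_\tau,Z_\tau)$. Split the classes at time $t$ into two sides $I_0,I_1$. Let $S'$ consist of the $i\in I_0$ for which $\hat\jmath(i)$ lies in $I_1$ and is a partner of $i$ in round $\tau$. Put $V=(S,Z_{S,\le t},Z_{(t,\tau]},S')$. Then
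$$H(V\mid O_{\le t})\le N(B_j+\Lambda L+1).$$
Partners have equal earlier outputs. So, given $(O_{\le t},V)$, the array $Z_{S',\le t}$ is a function of $Z_{I_0,\le t}$ and also of $Z_{I_1,\le t}$. These two arrays are independent given $O_{\le t}$. Therefore
$$H(Z_{S',\le t}\mid O_{\le t},V)\le I(Z_{I_0,\le t};Z_{I_1,\le t}\mid O_{\le t},V)\le H(V\mid O_{\le t}).$$
Thus $\operatorname{cost}_t(S\cup S')\le B_{j+1}$, and (4) applies.

Average over a uniformly random split. The expected number of $i\notin S$ for which $\hat\jmath(i)$ is a partner from another class is at most $\delta N/2$. Partners from the same class contribute at most $\theta(\tau-t)N$. By Lemmas 4(a) and 5, $\xi_\tau\le\eta N$ whenever $\theta(\tau-t)\le\delta/2$. Always $\xi_\tau\le LN$, so
$$\sum_{\tau=t+1}^{t+\Lambda}\xi_\tau\le2\eta N\Lambda.\tag{5}$$

*Step 3: rows in $S$ accumulate uncertainty.* Put $A_\tau=Z_{S,\tau}$ and $\Phi_\tau=H(A_{(t,\tau]}\mid G,O_{\le\tau})$, with $\Phi_t=0$. Since $X_\tau$ adds no information,
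$$\Phi_\tau-\Phi_{\tau-1}=H(A_\tau\mid A_{(t,\tau)},G,O_{<\tau})-I(A_{(t,\tau]};Y_\tau\mid G,O_{<\tau}).$$
The first term is at least $b\rho'\,\mathbb E|S|$ by Lemma 4(d).

The second term is at most the mean divergence of the law of $Y_\tau$, given $(A_{(t,\tau]},G,O_{<\tau})$, from $\bigotimes_i\mathsf UW_{i,\tau}$. This divergence splits between $S$ and $S^c$. The rows in $S$ contribute at most $C\,\mathbb E|S|$, because each $Z_{i,\tau}$ is uniform given $(G,O_{<\tau})$. By data processing, the other rows contribute at most
$$L\,\mathbb E|S^c|-H(Z_{S^c,\tau}\mid A_{(t,\tau]},G,O_{<\tau})\le\xi_\tau.$$
The last inequality holds because $O_{<\tau}$ is generated from $G_\tau$ with independent noise. With $c=(b\rho'-C)/L\in(0,1]$, (5) gives
$$\Phi_{t+\Lambda}\ge c\Lambda L\,\mathbb E|S|-2\eta N\Lambda.\tag{6}$$

*Step 4: cheap sets shrink.* Let $S'$ attain $\gamma_{t+\Lambda}(B')$. We have
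$$I(S',Z_{\le t};O_{(t,t+\Lambda]}\mid O_{\le t})\le N+N\Lambda L,$$
so $\operatorname{cost}_t(S')\le B'+1+\Lambda L$. By (4), $\mathbb E|S'\setminus S|\le\eta N$. Describing first $S'$ and its outputs, and then the rest of $S$, gives
$$\Phi_{t+\Lambda}\le NB'+\Lambda L\,\mathbb E|S\setminus S'|.$$
With (6), this yields $\mathbb E|S\setminus S'|\ge c\,\mathbb E|S|-3\eta N/L$. Since $L\ge\log2$,
$$\gamma_{t+\Lambda}(B')\le(1-c)\gamma_t(B^*)+6\eta.$$

Let $\bar\gamma_t(B)$ be the supremum of $\gamma_t(B)$ over $s\ge bt$, initial states and observers. Put $\sigma=\sup_B\limsup_t\bar\gamma_t(B)$. The numbers $\Lambda$ and $B^*$ depend on none of $t$, $s$, the state or the observer. Hence $\sigma\le(1-c)\sigma+6\eta$ for every $\eta>0$, and $\sigma=0$.

Finally, $H(Z_\tau\mid O_{<\tau})\ge H(Z_\tau\mid G_\tau)\ge L\,\mathbb E|S^c|-\xi_\tau$. By (5), the average of $L-H(Z_\tau\mid O_{<\tau})/N$ over $t<\tau\le t+\Lambda$ is at most $2\eta+L\bar\gamma_t(B^*)$. Cover the $J$ rounds by consecutive intervals of length $\Lambda$ and a remainder. Let $J\to\infty$, and then $\eta\to0$. ∎

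## V. Data-Dependent Obfuscation

### A. Construction

Cut each maximal run of wildcards after the first period of a template into *segments* of $bJ$ positions and a remainder. For fixed $b,J$, the segments occupy a $1-o(1)$ fraction of the template. The layout of the output assigns each pair of a row and a segment an interval of data positions. These intervals are disjoint and fixed in advance.

The mechanism processes the segments of each template in order. In each segment it chooses the continuation of the run that minimizes the total distance of the rows from their data. At other steps it follows any fixed rule.

**Lemma 6.** For every network with $\rho>0$ and every $\eta>0$, there are $b,J$ such that, for all large $l$, the expected distortion on the segments is at most $D_\mu(\rho)+\eta$. This holds for any subset of the segments fixed in advance, provided that the valid state at the start of each depends only on the data under the earlier ones.

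*Proof.* Choose $R<\rho$, $\eta'\in(0,\rho-R)$ and $a$ such that
$$D_a(R)+\sqrt{\zeta_a/2}+\eta'\le D_\mu(\rho)+\eta/2.$$
Take $\rho'\in(R+\eta',\rho)$, and $b$ large enough for Lemmas 1 and 4. Put $C=b(R+\eta')$.

Consider one segment, conditionally on the data under the earlier segments. Its data form an array $X\in\mathcal A^{N\times J}$ with some law $P$. We couple $X$ to a random run by defining a $C$-observer whose recorded array has law $P$.

In round $t$, let $\nu_{i,t}$ be the law under $\mu$ of a block given the preceding blocks $X_{i,<t}$. Lemma 1 supplies a channel $W_{i,t}$ taking $\mathsf U$ to $\nu_{i,t}$, with information at most $C$. Let $d_t(X_{i,<t})$ be its distortion under uniform input. After receiving $Y_t$, draw $X_t$ using an optimal Hamming coupling on $\mathcal A^N$ between the law of $Y_t$ given $O_{<t}$ and $P(\cdot\mid X_{<t})$. By induction, $X\sim P$.

Compare both laws with $Q_t=\bigotimes_i\nu_{i,t}$. By data processing, the first has mean divergence at most $NL-H(Z_t\mid O_{<t})$ from $Q_t$. For the second, the mean divergences sum over $t$ to $\mathrm{KL}(P\|\mu_{bJ}^{\otimes N})$. Also, $Z_{i,t}$ is uniform given $O_{<t}$. Marton's inequality, Jensen's inequality and Theorem 1 give
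$$\mathbb E\,d(X,Z)\le\frac1{NJ}\sum_{i,t}\mathbb E\,d_t(X_{i,<t})+\sqrt{\frac{\omega(J)}2}+\sqrt{\frac{\mathrm{KL}(P\|\mu_{bJ}^{\otimes N})}{2NJ}}.$$
The best continuation does at least as well as the random run.

Average over the earlier data and over the $n$ segments of the template. Unconditionally, each row of each segment has law $\mu_{bJ}$. So the first term averages to at most $D_\mu(\rho)+\eta/2$. The mean divergences sum to $nNH_{bJ}$ minus the entropy of all the data involved, which is at most $nNbJ\zeta_{bJ}$. The last term therefore averages to at most $\sqrt{b\zeta_{bJ}/2}$. Take $J$ large. ∎

### B. Analysis

**Theorem 2.** Fix $0<\epsilon\le1$. For every $\beta>\epsilon$, the limit
$$F(\beta)=\lim_{l\to\infty}r^{-l}\log|\mathcal S_l(\lfloor\beta r^l\rfloor,\epsilon)|$$
exists. The function $F$ is positive, nondecreasing and concave. We extend it by $F(\epsilon)=F(\epsilon+)$.

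*Proof.* Let $\overline F$ and $\underline F$ be the upper and lower limits. Both are nondecreasing and at most $\beta\log r$. Appending arbitrary symbols to a prefix of a de Bruijn sequence gives $\underline F(\beta)\ge(\beta-\epsilon)\log r$.

In a run, fix the tables and a rule for choosing matchings. At each step there are $e^{N\rho}$ ways to choose the new routings. Different choices made before the last $k$ steps give different rows. A template therefore has at least $\exp\{(1-o(1))KlN\rho\}$ fillings.

Take networks from Lemma 3 for $\beta_1,\beta_2>\epsilon$, along orders approaching $\overline F(\beta_1)$ and $\overline F(\beta_2)$. Use the first on a fraction $\pi$ of the templates and the second on the rest. Assembling and padding gives
$$\underline F(\beta)\ge\pi\overline F(\beta_1)+(1-\pi)\overline F(\beta_2)\qquad\text{whenever }\beta>\pi\beta_1+(1-\pi)\beta_2.$$
Hence $F(\beta):=\overline F(\beta+)$ is concave, and so continuous on $(\epsilon,\infty)$. For $\beta'<\beta$ we have $F(\beta')\le\underline F(\beta)\le\overline F(\beta)\le F(\beta)$. Let $\beta'\uparrow\beta$. ∎

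**Theorem 3.** Let $\mu$ be stationary and ergodic, let $0<\epsilon\le1$, and suppose $m/r^l\to\alpha\in(\epsilon,\infty)$. Then
$$\lim_{l\to\infty}\Delta_l(m,\epsilon)=\min_{\epsilon\le\beta\le\alpha}\frac\beta\alpha\,D_\mu\!\left(\frac{F(\beta)}\beta\right).$$

*Proof. Achievability.* Fix $\beta\in(\epsilon,\alpha)$. Lemma 3 and Theorem 2 give networks with $m_0/r^k\to\beta$ and $\liminf\rho\ge F(\beta)/\beta$. Fix one of large order. Replace an initial part of the trace by an assembly, chosen as in Lemma 6, and leave the rest unchanged. By (3), the distortion is at most
$$\frac{m_0}{\alpha r^k}\big(D_\mu(\rho)+\eta\big)+o(1).$$
Let $\eta\to0$ and $k\to\infty$. The endpoints $\beta=\epsilon,\alpha$ follow by continuity.

*Converse.* Let $\mathbf Z$ be a nearest member of $\mathcal S_l(m,\epsilon)$, and fix $b$. Call a word of length $\lfloor\sqrt l\rfloor$ *balanced* if every $b$-word has sliding frequency within $l^{-1/8}$ of $r^{-b}$. Call a pattern *regular* if all its substrings of that length are balanced. By the bounded differences inequality, there are $o(r^l/l)$ irregular patterns.

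Cut the $m$ positions into *chunks* of length $\lfloor\sqrt l\rfloor$, counting a shorter final chunk as unbalanced. Let $U$ be the union of the chunks that meet an occurrence of a regular pattern in $\mathbf Z$. Then $H(U)=o(m)$. Every unbalanced chunk in $U$ borders a maximal run of at least $\sqrt l-2$ balanced chunks. So unbalanced chunks occupy $o(m)$ positions of $U$.

Concatenate $\mathbf Z_U$ with all irregular patterns. The result has length $|U|+o(r^l)$ and contains at least $\epsilon r^l$ patterns. Pass to a subsequence on which $\Delta_l$ tends to its lower limit and $\mathbb E|U|/r^l\to\beta\in[\epsilon,\alpha]$. By monotonicity and continuity, the upper bound in Theorem 2 is uniform on bounded intervals. Concavity then gives
$$H(U,\mathbf Z_U)\le(F(\beta)+o(1))\,r^l.\tag{7}$$

Independently, choose a uniform interval of $b$ positions lying within a chunk. Let $\tilde X$ be its data. Let $\tilde Z$ be its output if the chunk lies in $U$, and a blank otherwise. The probability that $\tilde Z$ is not blank tends to $p=\beta/\alpha$.

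For each offset modulo $b$, these intervals partition all but $o(m)$ positions. Subadditivity of entropy, averaged over the offsets, gives
$$H(\mathbf X\mid U,\mathbf Z_U)\le(m/b)H(\tilde X\mid\tilde Z)+o(m).$$
Since $H(\mathbf X)\ge m\bar H$, (7) implies
$$I(\tilde X;\tilde Z)\le b\zeta_b+bF(\beta)/\alpha+o(1).$$

Take a subsequential limit of the law of $(\tilde X,\tilde Z)$ conditioned on $\tilde Z$ not being blank. Its second marginal is uniform, because almost all of $U$ is balanced. Its first marginal is $\mu_b$. Indeed, the empirical $b$-word law of a data chunk converges to $\mu_b$ in $L^1$, so selecting a positive fraction of the chunks cannot bias it. Its mutual information is at most $b(\zeta_b+F(\beta)/\alpha)/p$. Counting only the errors in $U$,
$$\liminf_l\Delta_l(m,\epsilon)\ge p\,D_b\big(F(\beta)/\beta+\zeta_b/p\big).$$
Here $p\ge\epsilon/\alpha$. Minimize over $\beta$ and let $b\to\infty$, using (1) and Lemma 1. ∎

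At the shortest length there is no room to concatenate rows. They must be joined into one Euler circuit without moving them relative to the data.

**Theorem 4.** For every stationary ergodic source $\mu$,
$$\lim_{l\to\infty}\Delta_l(r^l+l-1,\,1)=D_\mu\!\left(\frac{\log r!}{r}\right).$$

*Proof.* For the lower bound, repeat the converse of Theorem 3 with $\alpha=\beta=\epsilon=1$. Replace (7) by $H(U,\mathbf Z_U)\le H(\mathbf Z)\le r^{l-1}\log r!$, which follows from [3].

For the upper bound, unroll a template to periods $0,1,\dots,K$. A *weave* is a filling of $r^g$ copies in which the rows are distinct in every window, and period $K$ of each row equals period $0$ of the next row, cyclically. A weave is an Euler circuit of the patterns fitting the template. The *configuration* in a period is the bijection from rows to $\mathcal R^g$ given by its wildcards.

In one period we can apply any permutation of $\mathcal R^g$ that changes only one given coordinate. We simply copy the other wildcards from the preceding period. Each window then displays either the old or the new configuration, so the rows remain distinct. Every permutation of $\mathcal R^g$ is a product of $2g-1$ such permutations [16]. Hence any configuration can be steered to any other in $2g$ periods. In particular, weaves exist.

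Fix a weave for each template and the closed trail on $E_0$. These trails partition the edges of the connected de Bruijn graph. Starting with $E_0$, insert the weaves one at a time, each at a vertex it shares with a trail already inserted. This gives an Euler circuit. Cut it before an edge of $E_0$ to obtain a de Bruijn sequence, and associate each edge with the position of its last symbol.

Each insertion uses one vertex visit in each of two trails. For each such visit in a weave, mark two consecutive periods that contain the incoming edge. Also mark periods $0$ and $K$ of every template. At most $6|\mathcal T|$ periods are marked.

Now replace the weaves by any others with the same configurations in the marked periods. The same insertions remain possible, at the same indices. They give another de Bruijn sequence, with every row and column in the same position as before. In particular, each segment of each row in an unmarked period corresponds to a fixed interval of data.

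On a stretch of at most $2g$ unmarked periods, keep the original weave. On a longer stretch, apply Lemma 6 with the de Bruijn network, and use the last $2g$ periods to steer back to the original configuration. This is allowed because the valid states of that network are exactly those in which the rows' last $g$ symbols are distinct.

Only $O(g|\mathcal T|)=o(K|\mathcal T|)$ periods are unavailable to Lemma 6. So its segments occupy all but $o(r^l)$ positions, and the distortion is at most $D_\mu(\frac1r\log r!)+\eta+o(1)$. ∎

## VI. Complexity Analysis

Fix the source and the permitted excess distortion. Then the network, $b$ and $J$ are constants, and the mechanisms of Theorems 3 and 4 run in time $m(\log m)^{O(1)}$.

The templates are listed by applying the decision tree to every word and testing at most $l^2$ prefixes for each. Within a segment, the classes at time $J$ use disjoint choices and have at most $m_0r^{k+bJ}$ rows each. Each class can therefore be optimized by a search of constant size. The steering in Theorem 4 reduces to recursive edge coloring of regular bipartite multigraphs, which takes nearly linear time [21]. The constants are large, and we claim no practical performance at short lengths.

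## VII. Numerical Results

For uniform i.i.d. data, $D_\mu(R)$ is Shannon's distortion-rate function. It is the solution $D\in[0,1-1/r]$ of $h_r(D)=\log r-R$, where
$$h_r(D)=-D\log D-(1-D)\log(1-D)+D\log(r-1).$$
Appending arbitrary symbols gives $F(\alpha)\ge F(\beta)+(\alpha-\beta)\log r$. By convexity, the minimum in Theorem 3 is then attained at $\beta=\alpha$. Thus the sets $\mathcal S_l(m,\epsilon)$ meet the distortion-rate bound at their own rate. For de Bruijn sequences, the limit solves
$$h_r(D)=\log r-\frac{\log r!}r.$$
For i.i.d. data these limits also hold in probability, by the bounded differences inequality.

For comparison, call a mechanism *causal* if $Z(t)$ depends only on $X(1),\dots,X(t)$ and private randomness. All mechanisms of [1] are causal. When a de Bruijn sequence leaves a vertex for the $j$th time, $j-1$ next symbols are forbidden. A causal mechanism must then change a uniform data symbol with probability at least $(j-1)/r$. Averaging over $j=1,\dots,r$ gives distortion at least $(1-1/r)/2-o(1)$.

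**Table I.** Limiting distortion for turning uniform data into a de Bruijn sequence.

| $r$ | Fixed superstring | Any causal mechanism | Optimum (Theorem 4) |
|---|---|---|---|
| 2 | 0.500 | ≥ 0.250 | 0.110 |
| 4 | 0.750 | ≥ 0.375 | 0.152 |
| 20 | 0.950 | ≥ 0.475 | 0.153 |
| 50 | 0.980 | ≥ 0.490 | 0.139 |

As $r\to\infty$, the optimum is asymptotic to $1/\log r$, while the causal lower bound tends to $1/2$.

## VIII. Conclusion

We have determined the asymptotic minimum distortion needed to make an ergodic trace contain all, or a given fraction of, the patterns of length $l$. The patterns impose only the cost of uniform local statistics and a limit on the rate. For de Bruijn sequences that rate is explicit. For other lengths it is given by $F$, whose existence we proved but for which we have no closed form. Our upper bounds also apply to patterns with gaps, while the converses concern contiguous patterns.
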